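\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,parskip}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\be}{{\bm{e}}}
\allowdisplaybreaks

\begin{document}

\title[Maximal Inequalities for Hoeffding Remainders]{Maximal Inequalities for Hoeffding Remainders of Every Order under Arbitrary Clustering Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study weighted empirical processes whose observations are functions of overlapping, nonrandom sets of independent latent variables. Suppose that no $k$ latent variables are shared by observations of total weight more than $\rho$. We prove that the sum of all Hoeffding terms of order $k$ and higher is $O(\sqrt\rho)$, uniformly over any uniformly bounded VC-type class. The constant depends on $k$ and on the class, but not on the design or on the number of latent variables behind an observation. We also prove a local version. For separately exchangeable arrays, the results allow any nonrandom set of observed cells and any number $K$ of index dimensions, even when every two cells share an index. The proof replaces partitions into transversal groups by a higher-order version of Shearer's entropy argument and an iterated posterior resampling.
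\end{abstract}
\maketitle

\section{Introduction}

This paper bounds the remainder of the Hoeffding expansion of a clustered empirical process, at every order, with constants that depend neither on which cells are observed nor on the number of clustering dimensions. The bounds hold for uniformly bounded classes of Vapnik--Chervonenkis (VC) type.

Asymptotic theory for multiway clustered data rests on showing that the first few terms of this expansion dominate (see \citealt{DDG21,CKS23}). For a complete separately exchangeable (SE) array with $K$ indices, \citet{Chiang25} proves global and local maximal inequalities for each of the $2^K-1$ terms, extending the $U$-process inequalities of \citet{CK20}. \citet{CC26} use them for debiased machine learning. Two features limit their reach. The constants depend on $K$, and the local inequality needs a partition of the cells into transversal groups, within which no two cells share an index.

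An incomplete array may contain no such group of size two. For a prime $n$, give the cell $(x,y)\in\mathbb Z_n^2$ the $K=n+1$ indices $x$ and $y+tx$, $t\in\mathbb Z_n$. Any two of these $n^2$ cells share exactly one index. Our results nevertheless show that their empirical measure is within $O(n^{-1/2})$ of its mean and within $O(n^{-1})$ of its one-way projection. These are the rates for the complete array, which has $n^{n+1}$ cells.

For general designs, the inequality of \citet{Finner92} gives tail bounds for a single, undecomposed sum \citep{GLSS15,WGR17}. Colouring arguments \citep{Janson04} extend to suprema, but they need large groups of independent observations and give nothing in the example above. Higher-order terms have been bounded for incomplete designs with two units per observation \citep{WWLP18}. They have also been bounded for $U$-statistics of growing order, which average over all subsets of a given size or over a random sample of them \citep{HN01,SCK19,MY26}. We know of no published maximal inequality for Hoeffding remainders that covers general designs and is free of the number of latent variables per observation.

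Let $\rho$ be the largest total weight of observations sharing $k$ latent variables, and $\rho_1$ the same quantity for one latent variable. For a class bounded by one, with entropy exponent $v$ and $L^2$ radius $\sigma\le1$, Theorems \ref{thm:global} and \ref{thm:local} bound the sum of the terms of order at least $k$ by
\[
C_k\sqrt\rho\,\min\Bigl\{v^{k+1},\ \sigma\{v\log(e/\sigma)\}^{k/2}+\sqrt{\rho_1}\{v\log(ev/\rho)\}^k\Bigr\}.
\]
The second expression has the form of Corollary 1 in \citet{Chiang25}. Corollary \ref{cor:SE} below gives the consequences for SE arrays. For complete arrays with fixed $K$, Chiang's results retain some advantages: they allow unbounded envelopes and general entropy integrals, and they have smaller powers of $v$ for terms that involve three or more indices.

The main obstacle comes after symmetrisation. An observation is then still a function of arbitrarily many random signs, so a set of tiny probability can contain many observations. We show that this does not happen within a VC-type class. The argument develops the chain-rule proof of Shearer's inequality \citep{CGFS86,GLSS15}. Its resampling step is inspired by the spread lemma of \citet{ALWZ21} and the Bayesian proof of that lemma by \citet{MNSZ25}. Combining symmetrisation with a noise operator is in the spirit of \citet{IvHV20}.

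We now fix the setting. Let $U=(U_1,\dots,U_M)$ be independent latent variables with laws $\mathsf P_1,\dots,\mathsf P_M$. A \emph{design} consists of finitely many cells $j$, with nonrandom sets $S_j\subset[M]$ and nonrandom weights $w_j\ge0$ that sum to one. The observation $X_j$ is a measurable function of $U_{S_j}=(U_a)_{a\in S_j}$. Put
\[
\mu=\sum_jw_j\mu_j,\qquad \mu_j=\delta_{X_j},\qquad P=\E\mu .
\]
The $X_j$ need not be identically distributed. All the results allow $\mu_j$ to be any random probability measure that is a measurable function of $U_{S_j}$, and the proofs use this freedom. The \emph{load} of a set $B\subset[M]$ is
\[
w(B)=\sum_{j:\,B\subset S_j}w_j .
\]

A pointwise measurable class $\calF$ is said to have \emph{index} $v\ge2$ if $|f|\le1$ for all $f\in\calF$ and
\[
N(\calF,\|\cdot\|_{Q,2},\varepsilon)\le(e/\varepsilon)^v\quad\text{for all $0<\varepsilon\le1$ and all probability measures $Q$}.
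\]
A VC-type class with envelope one and characteristics $A\ge e$, $v'\ge1$ has index $Cv'\log A$. A class of index $v$ also has every larger index. Its subclasses, and those of $\{(f-f')/2:f,f'\in\calF\}$, have index $Cv$.

\subsection{Notation}
Write $[M]=\{1,\dots,M\}$ and $\|f\|_{Q,2}=(Qf^2)^{1/2}$. Covering numbers $N(\cdot)$ use centres in the class. The $L^p$ norm of a random variable is $\|\cdot\|_p$. For a random signed measure $\nu$, let $\|\nu\|_\calF=\sup_{f\in\calF}|\nu f|$ and $\|\nu\|_{\calF;v}=(\E\|\nu\|_\calF^v)^{1/v}$. The operator $E_A$ integrates out the latent variables outside $A$.

For a function $Y$ of a Rademacher vector $\eta\in\{-1,1\}^M$, we write $Y=\sum_B\widehat Y(B)\eta^B$, where $\eta^B=\prod_{a\in B}\eta_a$. The parts of this sum with $|B|=i$, $|B|<k$ and $|B|\ge k$ are $Y^{=i}$, $Y^{<k}$ and $Y^{\ge k}$. Let $\eta_{<a}=(\eta_1,\dots,\eta_{a-1})$. The letter $C$ denotes universal constants, and $\lesssim$ hides constants that depend only on $k$.

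\section{Main Results}

We begin with the Hoeffding decomposition. Let a tensor product of signed measures, one for each latent variable, act on functions of $M$ arguments by integration. Then
\[
\mu=\sum_{B\subset[M]}H_B,\qquad
H_B=\Bigl\{\bigotimes_{a\in B}(\delta_{U_a}-\mathsf P_a)\otimes\bigotimes_{a\notin B}\mathsf P_a\Bigr\}\mu ,
\]
and $E_A\mu=\sum_{B\subset A}H_B$. Fix $k\ge1$ and a family $\calD\ni\emptyset$ of subsets of $[M]$, each with fewer than $k$ elements. We study the remainder
\[
\HH=\sum_{B\notin\calD}H_B .
\]
The basic case is $\calD=\{B:|B|<k\}$. Throughout, $0<\rho\le\rho_1\le1$ are numbers such that
\begin{equation}\label{eq:load}
w(B)\le\rho\quad\text{for all }B\notin\calD,\qquad w(\{a\})\le\rho_1\quad\text{for all }a\in[M],
\end{equation}
and $\ell=\log(ev/\rho)$.

Both theorems rest on one representation of $\HH$. For $s\in[0,1]$ define
\[
H_B(s)=\sum_{A\supset B}s^{|A\setminus B|}H_A,\qquad
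\mu^{(s)}=H_\emptyset(s),\qquad
\Psi_i(s)=\sum_{|B|=i,\,B\notin\calD}H_B(s).
\]
If $W$ contains each $a\in[M]$ independently with probability $t$, then $\mu^{(t)}$ is the average of $E_W\mu$ over $W$. It therefore comes from a design with cells $(j,W)$, sets $S_j\cap W$ and measures $E_W\mu_j$. In that design $B$ has load $t^{|B|}w(B)$.

Let $U^+,U^-$ be independent copies of the latent vector and $\eta$ an independent Rademacher vector. Realise $U_a=U_a^{\eta_a}$ and put $U_a'=U_a^{-\eta_a}$, so that $U'$ is an independent copy of $U$. Given $U^\pm$, the measure $\mu^{(t)}$ comes from a design with latent vector $\eta$. We then denote it by $G_t$, and its conditional mean by $Q_t=\widehat G_t(\emptyset)$. Jensen's inequality gives, for $p\ge1$,
\begin{equation}\label{eq:jensen}
\Bigl\|\sup_{f\in\calF}Q_tf^2\Bigr\|_p\le\Bigl\|\sup_{f\in\calF}\mu f^2\Bigr\|_p .
\end{equation}
The term $\widehat G_t(B)\eta^B$ is obtained from $\mu^{(t)}$ by applying $\frac12(\delta_{U_a}-\delta_{U'_a})$ for $a\in B$ and $\frac12(\delta_{U_a}+\delta_{U'_a})$ for $a\notin B$. Averaging over $U'$ turns these into $\frac12(\delta_{U_a}-\mathsf P_a)$ and $\mathsf P_a+\frac12(\delta_{U_a}-\mathsf P_a)$. Hence
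\begin{equation}\label{eq:walsh}
\E\bigl[\widehat G_t(B)\eta^B\mid U\bigr]=(t/2)^{|B|}H_B(t/2).
\end{equation}
It follows that
\begin{equation}\label{eq:rep}
\HH=\E\bigl[G_1^{\ge k}\mid U\bigr]+k\int_0^{1/2}(1-s)^{k-1}\Psi_k(s)\,ds+\sum_{i=1}^{k-1}\Psi_i(0).
\end{equation}
Indeed, for $|A|=n\ge k$, the coefficient of $H_A$ in the first term is $\Pr\{\mathrm{Bin}(n,\frac12)\ge k\}$. In the second it is $k\binom nk\int_0^{1/2}(1-s)^{k-1}s^{n-k}ds=\Pr\{\mathrm{Bin}(n,\frac12)<k\}$. The third term supplies the sets $A\notin\calD$ with $|A|<k$.

Our first result is a global inequality. Since the index may be increased, it bounds every moment of the supremum.

\begin{theorem}[Global maximal inequality]\label{thm:global}
If \eqref{eq:load} holds and $\calF$ has index $v$, then
\[
\bigl(\E\|\HH\|_\calF^v\bigr)^{1/v}\le C_k\,v^{k+1}\sqrt\rho ,
\]
where $C_k$ depends only on $k$.
\end{theorem}

\begin{proof}
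We use two lemmas, which are proved later in this section.

\begin{lemma}[Rademacher latent variables]\label{lem:cube}
Suppose that the latent vector is Rademacher, every $k$-element set has load at most $\rho$, and every singleton has load at most $\rho_1$. If $\calF$ has index $v$ and $\sup_{f\in\calF}\|f\|_{P,2}\le\sigma$, then
\[
\|\mu^{\ge k}\|_{\calF;v}\lesssim\sqrt\rho\,\min\bigl\{v^{k+1},\ \sigma(v\ell)^{k/2}+\sqrt{\rho_1}(v\ell)^k\bigr\}.
\]
\end{lemma}

\begin{lemma}[Smoothed terms]\label{lem:smooth}
Suppose that \eqref{eq:load} holds and $\calF$ has index $v$. Let $\gamma\in(0,1]$ satisfy $\|\sup_{f\in\calF}\mu f^2\|_v\le\gamma^2$, and put $\Lambda=v\log(e/\gamma)$. Then
\[
\bigl\|\HH-\E[G_1^{\ge k}\mid U]\bigr\|_{\calF;v}\lesssim\gamma\sqrt\rho\,\Lambda^{k-1/2}.
\]
\end{lemma}

Apply Lemma \ref{lem:cube} to $G_1$ conditionally on $U^\pm$. By Jensen's inequality, the first term of \eqref{eq:rep} has norm $\lesssim v^{k+1}\sqrt\rho$. Lemma \ref{lem:smooth} with $\gamma=1$ bounds the rest.
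\end{proof}

When $\rho_1$ is small, the leading term can be improved. It then scales with the $L^2$ radius of the class and carries the power $k/2$ of the entropy.

\begin{theorem}[Local maximal inequality]\label{thm:local}
Suppose that \eqref{eq:load} holds, $\calF$ has index $v$, and $\sup_{f\in\calF}\|f\|_{P,2}\le\sigma$ for some $\sigma\in(0,1]$. Then
\[
\bigl(\E\|\HH\|_\calF^v\bigr)^{1/v}\le C_k\sqrt\rho\,\Bigl[\sigma\{v\log(e/\sigma)\}^{k/2}+\sqrt{\rho_1}\,\{v\log(ev/\rho)\}^k\Bigr],
\]
where $C_k$ depends only on $k$.
\end{theorem}

\begin{remark}[Sharpness]
The leading term is attained for $\sigma=1$. Take the complete array $X_\bi=(\xi_{1,i_1},\dots,\xi_{k,i_k})$, $\bi\in[n]^k$, with equal weights and with the $\xi$'s i.i.d.\ uniform on $\{\pm1,\dots,\pm d\}$, $d\le n$. Let $\calF$ consist of the products $\prod_t\phi_t(x_t)$ of odd, $\pm1$-valued functions. It has index $2kd$, we have $\rho=n^{-k}$, and $\E\|\HH\|_\calF$ is of order $(d/n)^{k/2}$.

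For $k\ge3$, on the other hand, $v^{k+1}$ cannot be replaced by $v^{k/2}$ in Theorem \ref{thm:global}. Take a single cell with $X=U$ uniform on $[d]^d$, the basic family $\calD$, and the functions $f_y(x)=\prod_a1\{x_a\ne y_a\}$, $y\in[d]^d$. This class has index $d\log d$ for $d\ge3$. Since $H_Bf_y=(-1)^{|B|}(1-1/d)^d$ at $y=U$, we get $\|\HH\|_\calF\ge\frac14\binom{d-1}{k-1}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We need the corresponding inequality for a single function, which is also proved below.

\begin{lemma}[One function]\label{lem:one}
If \eqref{eq:load} holds, $|h|\le1$ and $p\ge2$, then
\[
\|\HH h\|_p\lesssim\sqrt\rho\,\bigl\{p^{k/2}\|h\|_{P,2}+p^k\sqrt{\rho_1}\bigr\}.
\]
\end{lemma}

\emph{Step 1: the empirical radius.} We claim that
\begin{equation}\label{eq:radius}
z:=\Bigl\|\sup_{f\in\calF}\mu f^2\Bigr\|_{2v}\le C(\sigma^2+v\ell\rho_1).
\end{equation}
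This is the quantity that \citet{Chiang25} controls with transversal groups. The class $\calF^2=\{f^2:f\in\calF\}$ has index $2v$, and \eqref{eq:walsh} gives $\mu^{(t)}-\mu^{(t/2)}=\E[G_t^{\ge1}\mid U]$. Apply Lemma \ref{lem:cube} to $G_t$ with $k=1$ and both load bounds equal to $t\rho_1$. Using $f^4\le f^2$ and \eqref{eq:jensen}, we obtain
\[
\|\mu^{(t)}-\mu^{(t/2)}\|_{\calF^2;2v}\le C\bigl\{(z\,t\rho_1v\ell_t)^{1/2}+t\rho_1v\ell_t\bigr\},\qquad \ell_t=\ell+\log(1/t).
\]
Sum over $t=1,\frac12,\frac14,\dots$ and note that $\mu^{(t)}\to P$ in total variation. This gives $z\le\sigma^2+C(zv\ell\rho_1)^{1/2}+Cv\ell\rho_1$, which implies \eqref{eq:radius}.

\emph{Step 2: coarse scales.} Let $\tau_n=e(\sigma/e)^{2^n}$, and let $N\ge0$ be the least integer with $\tau_N\le\sqrt{\rho_1}$. Apply Lemma \ref{lem:chain} in the Appendix with $Q=P$. The numbers $p_n=2^nv\log(e/\sigma)$ grow geometrically, and $p_n\le2v\ell$ for $1\le n\le N$. Also $\tau_n\le\sigma e^{1-2^n}$. By Lemma \ref{lem:one},
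\begin{align*}
\Bigl\|\sup_{f\in\calF}|\HH(\Pi_Nf)|\Bigr\|_v
&\lesssim\sqrt\rho\sum_{n=1}^N\bigl(p_n^{k/2}\tau_{n-1}+p_n^k\sqrt{\rho_1}\bigr)\\
&\lesssim\sqrt\rho\,\bigl[\sigma\{v\log(e/\sigma)\}^{k/2}+\sqrt{\rho_1}(v\ell)^k\bigr].
\end{align*}

\emph{Step 3: fine scales.} The class $\calF'=\{(f-\Pi_Nf)/2:f\in\calF\}$ has index $Cv$ and $L^2(P)$ radius at most $\sqrt{\rho_1}$. By \eqref{eq:radius} applied to $\calF'$, Lemma \ref{lem:smooth} holds for it with $\gamma^2=1\wedge Cv\ell\rho_1$, and then $\Lambda\le Cv\ell$. Combining this with Lemma \ref{lem:cube} for $G_1$ and \eqref{eq:jensen} yields
\[
\|\HH\|_{\calF';v}\lesssim\sqrt\rho\,\bigl\{\gamma(v\ell)^{k-1/2}+\gamma(v\ell)^{k/2}+\sqrt{\rho_1}(v\ell)^k\bigr\}\lesssim\sqrt{\rho\rho_1}\,(v\ell)^k .\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma \ref{lem:cube}}
The key ingredient is the following statement. A class whose members have polynomially small mean can capture only a weight of order $\rho$, however large the sets $S_j$ and the singleton loads are.

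\begin{lemma}[Small sets]\label{lem:small}
There is a universal constant $C_0\ge1$ with the following property. Suppose that the latent vector is Rademacher and every $k$-element set has load at most $\rho$. Let $\calG$ be a class of $[0,1]$-valued functions of index $v$, with $Pg\le(\rho e^{-k})^{C_0}$ for all $g\in\calG$. Then
\[
\Bigl\|\sup_{g\in\calG}\mu\{g=1\}\Bigr\|_v\le2(C_0v\log v)^k\rho .
\]
\end{lemma}

We first deduce Lemma \ref{lem:cube} from it.

\emph{Step 1: a square function.} For a real function $Y$ of $\eta$, group the terms of $Y^{\ge k}$ by the $k$ largest elements of their index sets:
\[
Y^{\ge k}=\sum_{|B|=k}Y_{[B]}\,\eta^B,\qquad Y_{[B]}=\sum_{A\subset[\min B-1]}\widehat Y(A\cup B)\eta^A .
\]
Put $V(Y)=\sum_{|B|=k}Y_{[B]}^2$. Apply Lemma \ref{lem:rad}(ii) in the largest element of $B$. The resulting vector of coefficients is an $\ell^2$-valued martingale transform in the second largest element, so the lemma applies again. After $k$ applications,
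\[
\|Y^{\ge k}\|_p\lesssim p^{k/2}\|V(Y)\|_{p/2}^{1/2},\qquad p\ge2 .
\]
If $Y_j$ is a function of $\eta_{S_j}$, then so is $V(Y_j)$, and $(Y_j)_{[B]}=0$ unless $B\subset S_j$. By Cauchy--Schwarz, $V(\sum_jw_jY_j)\le\rho\sum_jw_jV(Y_j)$. Thus
\begin{equation}\label{eq:square}
\Bigl\|\sum_jw_jY_j^{\ge k}\Bigr\|_p\lesssim p^{k/2}\sqrt\rho\,\Bigl\|\sum_jw_jV(Y_j)\Bigr\|_{p/2}^{1/2}.
\end{equation}

We also have
\begin{equation}\label{eq:garsia}
\|V(Y)\|_q\le q\|Y^2\|_q,\qquad q\ge1,
\end{equation}
by an argument of \citet{Garsia73}. Let $A_n=\sum_{\min B\le n}Y_{[B]}^2$, which is a function of $\eta_{<n}$. Parseval's identity in the variables $\eta_n,\dots,\eta_M$ gives $\E[V(Y)-A_{n-1}\mid\eta_{<n}]\le\E[Y^2\mid\eta_{<n}]$. For $n=1$ this is the case $q=1$. For $q>1$,
\begin{align*}
\E V(Y)^q&\le q\,\E\sum_nA_n^{q-1}(A_n-A_{n-1})\\
&=q\,\E\sum_n(A_n^{q-1}-A_{n-1}^{q-1})(V(Y)-A_{n-1})\le q\,\E[V(Y)^{q-1}Y^2],
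\end{align*}
and H\"older's inequality gives \eqref{eq:garsia}.

\emph{Step 2: one function.} Let $|h|\le1$, $V_j=V(\mu_jh)$ and $Z=\sum_jw_jV_j$. By \eqref{eq:garsia}, $\E V_j^n\le n^n\,\E\mu_jh^2$ for $n\ge1$. Hence $\E e^{V_j/(2e)}\le1+\E\mu_jh^2$. Lemma \ref{lem:finner} gives $\|Z\|_{p/2}\le C(Ph^2+p\rho_1)$, and so
\begin{equation}\label{eq:cubeA}
\|\mu^{\ge k}h\|_p\lesssim\sqrt\rho\,p^{k/2}\bigl(\|h\|_{P,2}+\sqrt{p\rho_1}\bigr).
\end{equation}
For a bound free of $\rho_1$, split $Z$ itself by degree. Lemma \ref{lem:rad}(i) gives $\|Z^{<k}\|_p\le p^{(k-1)/2}\|Z\|_2\le2p^{(k-1)/2}\|h\|_{P,2}$. By \eqref{eq:square} with $Y_j=V_j$ and two uses of \eqref{eq:garsia},
\[
\|Z^{\ge k}\|_p\lesssim p^{(k+1)/2}\sqrt\rho\,\max_j\|V_j\|_p\le p^{(k+3)/2}\sqrt\rho .
\]
Substituting these bounds in \eqref{eq:square} gives
\begin{equation}\label{eq:cubeB}
\|\mu^{\ge k}h\|_p\lesssim\sqrt\rho\,p^{k+1}\bigl(\|h\|_{P,2}^{1/2}+\rho^{1/4}\bigr).
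\end{equation}

\emph{Step 3: a finite net.} Let $\varepsilon=\rho(\rho e^{-k})^{C_0}$, and let $\Pi f$ be a point nearest to $f$ in a minimal $\varepsilon$-net for $\|\cdot\|_{P,2}$. The net has at most $e^p$ points, where $p=v\log(e/\varepsilon)\lesssim v\ell$. By \eqref{eq:cubeA},
\[
\Bigl\|\sup_f|\mu^{\ge k}(\Pi f)|\Bigr\|_v\le e\sup_f\|\mu^{\ge k}f\|_p\lesssim\sqrt\rho\,\bigl\{\sigma(v\ell)^{k/2}+\sqrt{\rho_1}(v\ell)^k\bigr\}.
\]
Alternatively, use Lemma \ref{lem:chain} with $\tau_n=2^{-n}\vee\varepsilon$, which reaches $\varepsilon$ after $N\lesssim\log(e/\rho)$ steps. By \eqref{eq:cubeB}, the same quantity is
\[
\lesssim v^{k+1}\sqrt\rho\sum_{n=1}^Nn^{k+1}(2^{-n/2}+\rho^{1/4})\lesssim v^{k+1}\sqrt\rho .
\]

\emph{Step 4: the residuals.} The functions $h=(f-\Pi f)/2$ form a class of index $Cv$ with $\|h\|_{P,2}\le\varepsilon/2$. We have
\[
|\mu^{\ge k}h|\le\mu|h|+\sum_{i<k}|\mu^{=i}h| .
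\]
By Lemma \ref{lem:degree} with load bound one, the supremum of the last sum has $L^v$ norm $\lesssim\varepsilon\{v\log(e/\varepsilon)\}^{k/2}\lesssim v^{k/2}\rho$. Next, with $n_0=\lceil\log_2(1/\rho)\rceil$,
\[
|h|\le\rho+\sum_{n=1}^{n_0}2^{1-n}\,1\{|h|\ge2^{-n}\}.
\]
For each $n\le n_0$, the functions $1\wedge2^n|h|$ form a class of index $Cnv$, and their means are at most $\varepsilon/\rho$. Lemma \ref{lem:small} therefore gives
\[
\Bigl\|\sup_h\mu|h|\Bigr\|_v\lesssim\rho+\rho\sum_{n\ge1}2^{-n}\{nv\log(Cnv)\}^k\lesssim(v\log v)^k\rho .
\]
Since $\rho\le\rho_1\le1$ and $\log v\le\ell$, this is $\lesssim$ both bounds in Lemma \ref{lem:cube}. \qed

\subsection*{Proof of Lemma \ref{lem:small}}
Let $u$ denote the uniform law on sign vectors of any length. Put $\delta=(C_0v\log v)^k\rho$; we may assume $\delta<1$. Let $\Omega$ be the set of sign vectors $\eta$ at which some $g_\eta\in\calG$ satisfies $\mu\{g_\eta=1\}>\delta$. It suffices to show that $u(\Omega)\le\delta^v$, so suppose that $u(\Omega)>\delta^v$.

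From now on $\eta$ is uniform on $\Omega$, while $P$ and the operators $E_R$ still refer to $u$. Write $\KL(\xi\mid\zeta\,\|\,\alpha)$ for the expected relative entropy of the conditional law of $\xi$ given $\zeta$ with respect to $\alpha$, where $\alpha$ may depend on $\zeta$. With $b_0=k+\log(1/\rho)$, our assumption gives
\begin{equation}\label{eq:prior}
\KL(\eta\,\|\,u)\le vb_0 .
\end{equation}

For $c\in[0,1]^M$, write $c(R)=\sum_{a\in R}c_a$. A \emph{$(\lambda,b)$-channel} is a Markov kernel that takes $\eta\in\Omega$ to a pair $\theta=(j,R)$, $R\subset S_j$, and a point $x$ of the sample space, such that:
\begin{enumerate}
\item[(C1)] $\E[c(R)\mid\eta]\le\lambda c([M])+b$ for all $\eta\in\Omega$ and $c\in[0,1]^M$;
\item[(C2)] $\KL(\theta,x\mid\eta\,\|\,\kappa\otimes E_R\mu_j)\le b$ for some law $\kappa$ of $\theta$ whose $j$-marginal is $(w_j)$.
\end{enumerate}
The reference kernel in (C2) draws $\theta$ from $\kappa$, independently of $\eta$, and then draws $x$ from $E_R\mu_j$, which depends on $\eta_R$ only. Thus a channel reads a small fraction of the signs and uses little other information.

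\emph{Step 1: a channel that always hits $\{g_\eta=1\}$.} Given $\eta$, draw $(j,x)$ from $w_j\mu_j(dx)$ conditioned on $g_\eta(x)=1$, and put $R=S_j$. The conditioning has density at most $1/\delta\le1/\rho$, so (C2) holds with $b=b_0$.

The sum of $c_{a_1}\cdots c_{a_k}$ over ordered $k$-tuples of distinct elements of $S_j$ is at least $(c(S_j)-k+1)_+^k$. Summing over $j$ gives
\[
\sum_jw_j\,(c(S_j)-k+1)_+^k\le\rho\,c([M])^k .
\]
By Jensen's inequality, $\E[c(R)\mid\eta]\le k-1+(\rho/\delta)^{1/k}c([M])$. We have obtained a $(\lambda_0,b_0)$-channel with $\lambda_0=1/(C_0v\log v)$.

\emph{Step 2: an information bound.} Consider any $(\lambda,b)$-channel, and let $\zeta$ be a function of $\eta$ with at most $e^J$ values. We show that
\begin{equation}\label{eq:info}
\KL(x\mid\zeta\,\|\,P)\le4\lambda(J+vb_0)+7b .
\end{equation}
Compare the law of $(\theta,\eta_R,x)$ given $\zeta$ with $\kappa\otimes u\otimes E_R\mu_j$, whose $x$-marginal is $P$. By data processing and the chain rule, the left side of \eqref{eq:info} is at most
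\[
\KL(\theta\mid\zeta\,\|\,\kappa)+\KL(\eta_R\mid\zeta,\theta\,\|\,u)+\KL(x\mid\zeta,\theta,\eta_R\,\|\,E_R\mu_j).
\]
By convexity, conditioning on all of $\eta$ increases the first and third terms. Their sum is thus at most $b$, by (C2).

For the middle term, put $m_a=\E[\eta_a\mid\zeta,\eta_{<a}]$ and $m'_a=\E[\eta_a\mid\zeta,\theta,\eta_{<a}]$. A sign with mean $m$ has relative entropy at most $m^2$ with respect to $u$. By the chain rule and Jensen's inequality, the middle term is at most
\[
\E\sum_{a\in R}(m_a')^2\le2\,\E\sum_{a\in R}m_a^2+2\,\E\sum_{a}(m'_a-m_a)^2 .
\]
Pinsker's inequality and the chain rule give
\[
\E\sum_am_a^2\le2\,\KL(\eta\mid\zeta\,\|\,u)\le2(J+vb_0),\qquad
\E\sum_a(m_a'-m_a)^2\le2I(\eta;\theta\mid\zeta).
\]
Here $I$ is mutual information, and $I(\eta;\theta\mid\zeta)\le I(\eta;\theta)\le b$ because $\zeta$ is a function of $\eta$. The vector $c=(m_a^2)$ is also a function of $\eta$, so (C1) gives $\E\sum_{a\in R}m_a^2\le2\lambda(J+vb_0)+b$. Adding the bounds proves \eqref{eq:info}.

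\emph{Step 3: posterior resampling.} Take a $(\lambda,b)$-channel with $b\ge b_0$, and an integer $r\ge v$ with $r\lambda\le1$. Define a new channel as follows.
\begin{itemize}
\item Given $\eta$, run the old channel $r$ times independently. Call the outputs $\Xi=(j_t,R_t,x_t)_{t\le r}$, and put $T=\bigcup_tR_t$.
\item Draw $\tilde\eta$ from the conditional law of $\eta$ given $(\Xi,\eta_T)$.
\item Run the old channel once at $\tilde\eta$ to get $(j,R,x)$, and output $(j,R\cap T,x)$.
\end{itemize}
By construction, $\tilde\eta_T=\eta_T$, and $(\Xi,\tilde\eta)$ has the same law as $(\Xi,\eta)$. We claim that this is an $(r\lambda^2,4rb)$-channel.

Apply (C1) first at $\tilde\eta$, to $c$ restricted to $T$, and then at $\eta$:
\[
\E[c(R\cap T)\mid\eta]\le\lambda\,\E[c(T)\mid\eta]+b\le r\lambda^2c([M])+2b .
\]
For (C2), consider the reference experiment in which each run of the old channel is replaced by its reference kernel, and $\tilde\eta$ is completed outside $T$ with fresh uniform signs. In that experiment $(j,R\cap T)$ is independent of $\eta$, $j$ has law $(w_j)$, and $x$ has conditional law $E_{R\cap T}\mu_j$. Its output therefore has the form required in (C2).

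By the chain rule, the relative entropy of the two experiments given $\eta$ is at most
\[
rb+\KL(\eta_{T^c}\mid\Xi,\eta_T\,\|\,u)+b ,
\]
where the last term uses the equality in law of $\tilde\eta$ and $\eta$. By \eqref{eq:prior}, $(\eta,\Xi)$ has relative entropy at most $vb_0+rb$ with respect to the law given by $u$ and the reference kernels. Under that law, $\eta_{T^c}$ is uniform given $(\Xi,\eta_T)$. The chain rule then bounds the middle term by $vb_0+rb\le2rb$. The total is at most $4rb$, and the claim follows by data processing.

Let $\nu_\eta$ and $\nu'_\eta$ be the conditional laws of $x$ given $\eta$ under the old and new channels. Put $\hat\nu=r^{-1}\sum_t\delta_{x_t}$. Then
\[
\nu_\eta-\nu'_\eta=\E[\hat\nu-\nu_{\tilde\eta}\mid\eta],
\]
and $\hat\nu-\nu_{\tilde\eta}$ has the same law as $\hat\nu-\nu_\eta$. Given $\eta$, the $x_t$ are i.i.d.\ with law $\nu_\eta$. The class $\calG'=\{|g-g'|:g,g'\in\calG\}$ has index $Cv$, so Lemma \ref{lem:iid} yields
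\begin{equation}\label{eq:switch}
\E\|\nu_\eta-\nu'_\eta\|_{\calG'}\le C\sqrt{v/r}.
\end{equation}

\emph{Step 4: iteration.} Let $r_0$ be a power of two in $[\sqrt{C_0}\,v,2\sqrt{C_0}\,v]$, let $L_0=C_0b_0$, and put
\[
r_n=2^nr_0,\qquad\lambda_{n+1}=r_n\lambda_n^2,\qquad b_{n+1}=4r_nb_n,\qquad L_{n+1}=8r_nL_n .
\]
For large $C_0$ we have $r_0\lambda_0\le1/4$, and by induction $\lambda_n\le4^{-n}\lambda_0$. Steps 1 and 3 thus produce a $(\lambda_n,b_n)$-channel for every $n\ge0$. Denote its output point by $x^{(n)}$.

For $L=2L_0,4L_0,8L_0,\dots$, let $g^L$ be a point nearest to $g_\eta$ in a minimal $e^{-L}$-net of $\calG$ for $\|\cdot\|_{P,2}$. Put $g^{L_0}=0$. Then $P|g_\eta-g^L|\le e^{-L}$ for all these $L$; for $L=L_0$ this is the hypothesis of the lemma. Define
\[
\beta_n(L)=\E\bigl|g_\eta(x^{(n)})-g^L(x^{(n)})\bigr| .
\]
By Step 1, $\beta_0(L_0)=1$. Each $x^{(n)}$ is an output of the first channel at some point of $\Omega$, so its law given $\eta$ is at most $2^M\delta^{-1}P$. Hence $\beta_n(L_n)\le2^M\delta^{-1}e^{-L_n}\to0$.

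The function $h=|g^{2L}-g^L|$ is determined by $\eta$ and ranges over at most $e^{5vL}$ possibilities. It satisfies $0\le h\le1$ and $Pe^{Lh}\le1+e^LPh\le3$. The variational formula for relative entropy and \eqref{eq:info} with $\zeta=h$ give
\[
\beta_n(L)-\beta_n(2L)\le\E h(x^{(n)})\le\frac{\KL(x^{(n)}\mid h\,\|\,P)+\log3}{L}\le C\Bigl(\lambda_nv+\frac{b_n}L\Bigr).
\]
Sum this over $L=L_n,2L_n,\dots,L_{n+1}/2$, and then pass to the next channel by \eqref{eq:switch}:
\[
\beta_n(L_n)-\beta_{n+1}(L_{n+1})\le C\Bigl\{\lambda_nv\log(8r_n)+\frac{b_n}{L_n}+\sqrt{\frac v{r_n}}\Bigr\}.
\]
Finally sum over $n$, using $b_n/L_n=2^{-n}/C_0$. We obtain
\[
1\le C\Bigl\{\frac{\log(C_0v)}{C_0\log v}+\frac1{C_0}+C_0^{-1/4}\Bigr\},
\]
where $C$ does not depend on $C_0$. This is false for a large enough universal $C_0$. \qed

\subsection*{Proof of Lemma \ref{lem:smooth}}
Fix $1\le i\le k$, $0\le n\le i+1$ and $s\in(0,\frac12]$. For $|A|=i+n$, let $\alpha_A\le\binom{i+n}i$ be the number of $i$-element subsets of $A$ that lie outside $\calD$. Differentiating $n$ times and using \eqref{eq:walsh}, we get
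\[
\Psi_i^{(n)}(s)=n!\sum_{|A|=i+n}\alpha_AH_A(s)=\frac{n!}{s^{i+n}}\,\E\Bigl[\sum_{|A|=i+n}\alpha_A\widehat G_{2s}(A)\eta^A\Bigm|U\Bigr].
\]
If $\alpha_A>0$, then $A$ has load at most $(2s)^{i+n}\rho$ in the design of $G_{2s}$. Apply Lemma \ref{lem:degree} conditionally on $U^\pm$, with radius $\gamma\vee\sup_f\|f\|_{Q_{2s},2}$. By \eqref{eq:jensen}, this radius has $L^v$ norm at most $2\gamma$. Hence
\begin{equation}\label{eq:deriv}
\|\Psi_i^{(n)}(s)\|_{\calF;v}\lesssim\gamma\sqrt\rho\,(\Lambda/s)^{(i+n)/2}.
\end{equation}
This bound diverges as $s\to0$. However, a derivative costs only $s^{-1/2}$, while an integration gains a factor $s$. For $0\le s\le s_0:=1/\Lambda\le\frac12$, Taylor's formula around $s_0$ gives
\[
\|\Psi_i(s)\|_{\calF;v}\le\sum_{n=0}^is_0^n\|\Psi_i^{(n)}(s_0)\|_{\calF;v}+\int_0^{s_0}t^i\|\Psi_i^{(i+1)}(t)\|_{\calF;v}\,dt\lesssim\gamma\sqrt\rho\,\Lambda^i .
\]
This bounds the last term of \eqref{eq:rep}. Together with \eqref{eq:deriv} for $n=0$ and $s\ge s_0$, it also gives $\|\Psi_k(s)\|_{\calF;v}\lesssim\gamma\sqrt\rho\,\Lambda^{k-1/2}s^{-1/2}$ on $(0,\frac12]$. Integrating over $s$ completes the proof. \qed

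\subsection*{Proof of Lemma \ref{lem:one}}
Lemma \ref{lem:finner} gives $\|\mu h^2\|_{p/2}\le C(Ph^2+p\rho_1)$. The same bound holds for $Q_1h^2$ and for every $E_W\mu h^2$, by Jensen's inequality. The first term of \eqref{eq:rep} is therefore covered by \eqref{eq:cubeA}, applied conditionally on $U^\pm$. It remains to bound $\Psi_i(s)h$ for $1\le i\le k$ and $0\le s\le\frac12$.

First let $s=0$. Put $Y_j=\mu_jh$ and $\Delta_B=\bigotimes_{a\in B}(\delta_{U_a}-\delta_{U'_a})\otimes\bigotimes_{a\notin B}\mathsf P_a$, so that $H_Bh=\E[\sum_jw_j\Delta_BY_j\mid U]$. Exchanging $U_a$ and $U_a'$ changes the sign of $\Delta_B$ if $a\in B$ and leaves it unchanged otherwise. Random exchanges, Lemma \ref{lem:rad}(i) and Cauchy--Schwarz give
\[
\|\Psi_i(0)h\|_p\le p^{i/2}\sqrt\rho\,\|Z\|_{p/2}^{1/2},\qquad Z=\sum_{|B|=i}z_B,\quad z_B=\sum_jw_j(\Delta_BY_j)^2 .
\]
The second moment of $\Delta_BY_j$ is $2^{|B|}$ times that of the Hoeffding component of $Y_j$ indexed by $B$. Bessel's inequality thus gives $\E Z\le2^iPh^2$. For $1\le|A|\le i$, differencing $Y_j$ in the variables of $A$ produces a function that is bounded by $2^{|A|}$ and vanishes unless $A\subset S_j$. Bessel's inequality in the remaining variables gives
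\[
\sum_{B\supset A,\,|B|=i}\E[z_B\mid U_A,U_A']\le4^i\rho_1 .
\]
Classifying $B$ by its intersection with a set $T$, we find $\E[Z\mid U_T,U_T']\le\E Z+(4|T|)^i\rho_1$.

Now follow the moment method of \citet{JOR04}. In $\E Z^{n+1}=\sum\E[z_{B_1}\cdots z_{B_n}Z]$, condition on the variables in $T=B_1\cup\dots\cup B_n$. This yields $\E Z^{n+1}\le\{\E Z+(4ni)^i\rho_1\}\E Z^n$. Hence $\|Z\|_{p/2}\lesssim Ph^2+p^i\rho_1$, which settles the case $s=0$.

For $s>0$, let $W$ contain each $a$ independently with probability $s$. Then $(1-s)^i\Psi_i(s)$ is the average over $W$ of
\[
\sum_{|B|=i,\ B\notin\calD,\ B\cap W=\emptyset}\ \sum_{A\subset W}H_{A\cup B}.
\]
The inner sum is the Hoeffding component indexed by $B$ when $U_W$ is held fixed. Fixing $U_W$ leaves the loads of the remaining variables unchanged and replaces $P$ by $E_W\mu$. The case $s=0$, applied conditionally on $U_W$, and the bound on $E_W\mu h^2$ above finish the proof. \qed

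\medskip
We close the section by returning to SE arrays. A dissociated SE array has the representation $X_\bi=\tau(\{U_{\bi\odot\be}\}_{\be\in\{0,1\}^K\setminus\{\bm0\}})$, $\bi\in\N^K$, with i.i.d.\ latent variables, where $\odot$ is the coordinatewise product \citep{Kallenberg05}. As in \citet{CKS23}, define $(\pi_\be f)_\bi$ recursively by
\[
\sum_{\be'\le\be}(\pi_{\be'}f)_\bi=\E\bigl[f(X_\bi)\mid U_{\bi\odot\be'},\ \bm0\ne\be'\le\be\bigr].
\]
Let $(w_\bi)$ be nonrandom probability weights on a finite set of cells, and put $H_w^\be(f)=\sum_\bi w_\bi(\pi_\be f)_\bi$. Let $|\be|$ be the number of ones in $\be$. Let $\omega_d$ be the largest total weight of a set of cells that all agree in $d$ fixed coordinates.

\begin{corollary}\label{cor:SE}
Suppose that $\calF$ has index $v$ and $\sup_{f\in\calF}\|f\|_{P,2}\le\sigma\in(0,1]$. Let $1\le d\le K$ and $k=2^{d-1}$. Then
\[
\Bigl\|\sum_{|\be|\ge d}H_w^\be\Bigr\|_{\calF;v}\le C_d\sqrt{\omega_d}\,\min\Bigl\{v^{k+1},\ \sigma\Bigl(v\log\frac e\sigma\Bigr)^{k/2}+\sqrt{\omega_1}\Bigl(v\log\frac{ev}{\omega_d}\Bigr)^k\Bigr\},
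\]
where $C_d$ depends only on $d$. If $X_\bi$ depends only on the latent variables with $|\be|=1$, one may take $k=d$.
\end{corollary}

\begin{proof}
Take $S_\bi=\{\bi\odot\be:\be\ne\bm0\}$. Define the support of a set $B\subset S_\bi$ as the set of coordinates in which some member of $B$ is nonzero. By the defining recursion, $(\pi_\be f)_\bi$ is the sum of the Hoeffding components of $f(X_\bi)$ whose index sets have the same support as $\be$.

Let $\calD$ consist of the sets that lie in some $S_\bi$ and have support of size less than $d$. Then $\HH=\sum_{|\be|\ge d}H_w^\be$. A member of $\calD$ has at most $2^{d-1}-1$ elements, and at most $d-1$ if only the one-way latent variables are used. Condition \eqref{eq:load} holds with $\rho=\omega_d$ and $\rho_1=\omega_1$, so Theorems \ref{thm:global} and \ref{thm:local} apply.
\end{proof}

\begin{remark}
For a fixed class of finite index, the case $d=2$ shows that $\omega_1^{-1/2}(\mu-P)$ is uniformly within $O_P(\sqrt{\omega_2/\omega_1})$ of a sum of independent terms. There is no restriction on the growth of $K$. The design in the Introduction has $\omega_1=1/n$ and $\omega_2=1/n^2$. For a complete array with equal weights and sides $N_1\le\dots\le N_K$, we have $\omega_d=(N_1\cdots N_d)^{-1}$.

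The theorems also cover incomplete $U$-processes of any order $m$ based on $n$ observations. Suppose that each $k$-element set lies in at most a fraction $C(m/n)^k$ of the subsets used. Then the terms of order at least $k$ sum to $O_P((m/n)^{k/2})$, uniformly over the class.
\end{remark}

\section{Conclusion}

For uniformly bounded VC-type classes, a Hoeffding expansion truncated at a fixed order has an error controlled by the square root of the largest load among the discarded terms. No groups of independent observations are needed, and the number of clustering dimensions does not enter the bound.

Three questions remain open. Lemma \ref{lem:small} uses polynomial covering numbers, and we do not know whether a finite entropy integral suffices. We have not treated unbounded envelopes. Finally, we do not know whether one can always take $k=d$ in Corollary \ref{cor:SE} when $d\ge3$.

\appendix
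\section{Auxiliary Lemmas}

The inequality of \citet{Finner92} states that $\E\prod_j\xi_j^{\alpha_j}\le\prod_j(\E\xi_j)^{\alpha_j}$ whenever $\xi_j\ge0$ is a function of $U_{S_j}$, $\alpha_j\ge0$, and $\sum_{j:a\in S_j}\alpha_j\le1$ for all $a$. We use the following consequence.

\begin{lemma}[Nonnegative sums]\label{lem:finner}
Suppose that every singleton has load at most $\rho_1$. Let $V_j\ge0$ be a function of $U_{S_j}$ with $\E e^{V_j}\le1+y_j$. Then $\|\sum_jw_jV_j\|_p\le\sum_jw_jy_j+p\rho_1$ for $p\ge1$.
\end{lemma}

\begin{proof}
Take $\xi_j=e^{V_j}$ and $\alpha_j=w_j/\rho_1$. Markov's inequality gives $\Pr\{\sum_jw_j(V_j-y_j)>t\rho_1\}\le e^{-t}$ for $t\ge0$.
\end{proof}

Part (i) of the next lemma is due to \citet{Bonami70}. Part (ii) is the square function inequality for conditionally symmetric martingales; see \citet[Section 4]{Pinelis94}.

\begin{lemma}[Rademacher polynomials]\label{lem:rad}
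Let $\eta$ be a Rademacher vector and $p\ge2$.
\begin{enumerate}
\item[(i)] A real polynomial $Y$ in $\eta$ of degree at most $i$ satisfies $\|Y\|_p\le p^{i/2}\|Y\|_2$.
\item[(ii)] If each $x_a$ is a function of $\eta_{<a}$ with values in a Hilbert space with norm $|\cdot|$, then $\bigl\|\,|\sum_ax_a\eta_a|\,\bigr\|_p\le C\sqrt p\,\bigl\|(\sum_a|x_a|^2)^{1/2}\bigr\|_p$.
\end{enumerate}
\end{lemma}

The next lemma is a special case of Theorem 2.14.1 in \citet{vdVW96}.

\begin{lemma}[I.i.d.\ sampling]\label{lem:iid}
Let $\hat\nu$ be the empirical measure of $r$ independent draws from $\nu$. If $\calF$ has index $v$, then $\E\|\hat\nu-\nu\|_\calF\le C\sqrt{v/r}$.
\end{lemma}

The last two lemmas record the standard chaining argument in the form we need.

\begin{lemma}[Chaining]\label{lem:chain}
Let $\calF$ have index $v$, let $Q$ be a probability measure, and let $1\ge\tau_0\ge\dots\ge\tau_N>0$ with $\sup_f\|f\|_{Q,2}\le\tau_0$. Put $\Pi_0f=0$. For $n\ge1$, let $\Pi_nf$ be a point nearest to $f$ in a minimal $\tau_n$-net for $\|\cdot\|_{Q,2}$, and put $p_n=v\log(e/\tau_n)$. Then every random signed measure $\nu$ satisfies
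\[
\Bigl\|\sup_{f\in\calF}|\nu(\Pi_Nf)|\Bigr\|_v\le2e^2\sum_{n=1}^N\sup\bigl\{\|\nu h\|_{p_n}:|h|\le1,\ \|h\|_{Q,2}\le\tau_{n-1}\bigr\}.
\]
\end{lemma}

\begin{proof}
There are at most $e^{2p_n}$ functions $h=(\Pi_nf-\Pi_{n-1}f)/2$, and they satisfy the two constraints. Since $v\le p_n$, we have $\|\max_h|\nu h|\|_v\le e^2\max_h\|\nu h\|_{p_n}$.
\end{proof}

\begin{lemma}[Fixed degree]\label{lem:degree}
Suppose that the latent vector is Rademacher. For $|B|=i$, let $\alpha_B\in[-1,1]$ vanish unless $w(B)\le\bar\rho$. If $\calF$ has index $v$ and $\sup_f\|f\|_{P,2}\le\sigma\in(0,1]$, then
\[
\Bigl\|\sum_{|B|=i}\alpha_B\widehat\mu(B)\eta^B\Bigr\|_{\calF;v}\le C_i\sqrt{\bar\rho}\,\sigma\{v\log(e/\sigma)\}^{i/2}.
\]
\end{lemma}

\begin{proof}
Call the sum $\nu$. Since $\widehat\mu_j(B)=0$ unless $B\subset S_j$, Cauchy--Schwarz and Parseval give
\[
\|\nu h\|_2^2\le\bar\rho\sum_jw_j\sum_B(\widehat\mu_j(B)h)^2\le\bar\rho\,Ph^2 .
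\]
Thus $\|\nu h\|_p\le p^{i/2}\sqrt{\bar\rho}\,\|h\|_{P,2}$ by Lemma \ref{lem:rad}(i). Apply Lemma \ref{lem:chain} with $\tau_n=2^{-n}\sigma$ and let $N\to\infty$. The error vanishes in the limit because $|\nu h|\le2^MP|h|$.
\end{proof}

\end{document}
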